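# The Exact Error Floor of Drone-Orchestrated Collaborative Learning with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately wireless devices with noisy sensors can train a common model through a drone. In the setting of the convergence theorem of Boloursaz Mashhadi et al., the smallest excess loss that can be guaranteed from the noise variances is determined exactly whenever the heterogeneity constant $c_2$ is at least 2. This floor solves a scalar equation that couples sensor noise and data heterogeneity. It is attained by a rule that retires noisy devices as training proceeds, and the worst-case learning curve of this rule is also found exactly. A sharp threshold follows: a share $q$ of the data can be arbitrarily noisy at bounded cost if and only if $q<1/\sqrt{c_2}$. For high-dimensional Gaussian noise, the floor remains asymptotically optimal among algorithms that evaluate the loss subexponentially many times. The analysis also tightens the packet error terms of the earlier theorem and corrects its sensor noise term.

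## I. Introduction

Wireless devices can train a common model by sending updates to a drone, which combines them and moves to improve weak links. Two impairments limit the result: uplink packets are lost, and training samples carry sensor noise. A flight plan must weigh one against the other, so it needs an accurate bound on the cost of each.

Boloursaz Mashhadi et al. [1], extending Chen et al. [2], state such a bound for federated averaging (FedAvg). In the notation introduced below, their main theorem reads

$$\mathbb E\Delta(w_{t+1})\le \Phi_t\,\mathbb E\Delta(w_t)+J_t+K_t,\tag{1}$$

$$\Phi_t=1-\frac\mu L+\frac{4\mu c_2}{L}\bar e_t,\qquad J_t=\frac{2c_1}{L}\bar e_t,\qquad K_t=\frac{\eta M}{2LD}\sum_i p_i(1-e_{i,t})\sigma_i^2,$$

where $\Delta$ is the excess loss and $\bar e_t=\sum_ip_ie_{i,t}$.

Packet errors have been studied extensively. The bias from unequal error rates is analyzed in [3] and removed by reweighting in [4]. Exact linear convergence under arbitrary participation is obtained in [5]. For sensor noise, [6] derives a non-convex upper bound with a noise-dependent floor, while [7] assumes that the gradient perturbation is unbiased to first order. Gaussian noise is removed at rate $O(1/D)$ in [8], under conditions on all iterated Laplacians of the loss that are much stronger than those of [1]. Keeping only the best data sources goes back at least to [9]. Breakdown points and order-optimal errors under a similar heterogeneity condition are found in [10], for unidentified adversarial devices. To our knowledge, none of these works determines the best floor under the assumptions of [1].

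The main contribution of this work is to determine that floor, including its constant. Specifically:

- We prove a recursion for general aggregation weights. For FedAvg, it replaces $\bar e_t$ by a smaller second moment and corrects $K_t$, whose factor $1/D$ is not valid.
- We give a device selection rule, its exact worst-case learning curve, and its floor $\Gamma^2/(2\mu)$, where $\Gamma$ is the largest solution of
$$\Gamma=\sum_i p_i\min\Big\{\sigma_i\sqrt{\eta M},\ \sqrt{c_1+c_2\Gamma^2}\Big\}.$$
- For $c_2\ge2$, we prove that no algorithm can guarantee less from the noise variances. This holds for all dataset sizes, feature dimensions and noise levels. We give separate lower bounds for Gaussian noise.

Section II describes the system, Section III states the results, Section IV evaluates them, and Section V concludes. The proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$, and $x_+=\max\{x,0\}$. Euler's number is $\mathrm e$.

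## II. System Model

There are $N$ devices. Device $i$ has $D_i$ samples with clean features $x_{ij}\in\mathbb R^M$ and labels $y_{ij}$. Let $D=\sum_iD_i$ and $p_i=D_i/D$. Each feature vector is recorded once, as $x_{ij}+n_{ij}$. The noise in [1] is $\mathcal N(0,\sigma_i^2I)$, but our upper bounds need only $\mathbb E\|n_{ij}\|^2\le M\sigma_i^2$.

For a loss $f$, define

$$F_i(w)=\frac1{D_i}\sum_jf(w,x_{ij},y_{ij}),\qquad \tilde F_i(w)=\frac1{D_i}\sum_jf(w,x_{ij}+n_{ij},y_{ij}).$$

The goal is to minimize $F=\sum_ip_iF_i$, and $\Delta(w)=F(w)-\min F$. The system model of [1] writes $F$ with noisy samples, but its proof treats $\nabla F$ as the average of the clean gradients. We follow the proof. The other reading is our special case $\sigma_i=0$, with the recorded samples regarded as clean.

In round $t$, device $i$ receives $w_t$ without error and transmits $w_{i,t}=w_t-\lambda\nabla\tilde F_i(w_t)$. Let $C_{i,t}\in\{0,1\}$ indicate correct reception, with $\mathbb P(C_{i,t}=0)=e_{i,t}$. The vectors $(C_{i,t})_i$ are independent across rounds and independent of the sensor noise. Starting from a fixed $w_0$, the drone forms

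$$w_{t+1}=w_t+\sum_ip_i\,\omega_{i,t}\,(w_{i,t}-w_t),\tag{2}$$

where the weights $\omega_{i,t}\ge0$ are functions of the receptions in round $t$. FedAvg, as used in [1], has $\omega_{i,t}=C_{i,t}/\sum_lp_lC_{l,t}$, which we set to zero if nothing arrives.

## III. Convergence Analysis and Trajectory Optimization

We use the assumptions of [1], with their numbering.

I–III) $F$ is twice continuously differentiable and $\mu I\preceq\nabla^2F\preceq LI$, with $0<\mu<L$.

IV) $\|\nabla_wf(w,x,y)-\nabla_wf(w,x',y)\|\le\sqrt\eta\,\|x-x'\|$ for all arguments. This is the integrated form of the bound on $\nabla^2_{wx}f$ in [1].

V) $\|\nabla_wf(w,x_{ij},y_{ij})\|^2\le c_1+c_2\|\nabla F(w)\|^2$ for all $w,i,j$, with $c_1\ge0$.

Since $\nabla F$ is unbounded, averaging V shows that $c_2\ge1$. Put

$$m=\frac\mu L,\qquad a_i=\sigma_i\sqrt{\eta M},\qquad G(r)=\sqrt{c_1+c_2r^2},\qquad r_t=\sqrt{2\mu\,\mathbb E\Delta(w_t)}.$$

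The *error profile* of round $t$ is

$$\psi_t(r)=\Big\|\sum_ip_i\big(\omega_{i,t}a_i+|1-\omega_{i,t}|\,G(r)\big)\Big\|_{\rm rms}.\tag{3}$$

If the weights are uncorrelated across devices, with means $\bar\omega_{i,t}$, we may instead use

$$\psi_t(r)^2=\Big[\sum_ip_i\big(\bar\omega_{i,t}a_i+|1-\bar\omega_{i,t}|\,G(r)\big)\Big]^2+\sum_ip_i^2\operatorname{Var}(\omega_{i,t})\,(a_i+G(r))^2.\tag{4}$$

**Theorem 1.** *Let $\lambda=1/L$. If $R>0$ satisfies $r_t\le R$ and $\psi_t(R)\le R$, then*

$$r_{t+1}\le(1-m)R+m\,\psi_t(R).\tag{5}$$

*Also, whenever $\psi_t(r)^2\le\theta r^2+B$ for all $r\ge 0$, with $\theta\le1$,*

$$\mathbb E\Delta(w_{t+1})\le(1-m+m\theta)\,\mathbb E\Delta(w_t)+\frac B{2L}.\tag{6}$$

*Proof.* See Appendix A.

To compare with (1), let $\ell_t=\mathbb E\big[\sum_ip_i(1-C_{i,t})\big]^2\le\bar e_t$. For independent links, $\ell_t=\bar e_t^2+\sum_ip_i^2e_{i,t}(1-e_{i,t})$. FedAvg satisfies $\sum_ip_i|1-\omega_{i,t}|\le2\sum_ip_i(1-C_{i,t})$. For any $\nu\in(0,1)$ with $\nu\ge4c_2\ell_t$, (6) therefore gives a recursion of the form (1) with

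$$\Phi_t'=1-m+\frac{4mc_2\ell_t}\nu,\qquad J_t'=\frac{2c_1\ell_t}{L\nu},\qquad K_t'=\frac{\eta M\,\mathbb E\big[\sum_ip_i\omega_{i,t}\sigma_i\big]^2}{2L(1-\nu)}.\tag{7}$$

Without sensor noise we can take $\nu=1$ and $K'_t=0$, which improves both $\Phi_t$ and $J_t$. Bound (5) is sharper still: with no impairments, it contracts the loss by $(1-m)^2$ rather than $1-m$.

The factor $1/D$ in $K_t$ cannot be kept. Take error-free links, equal noise levels, $x_{ij}=0$, and

$$f=\tfrac\mu2w^2-\sqrt\eta\,w\,\varphi(x),\qquad\varphi(x)=\sqrt{\epsilon^2+\|x\|^2}-\epsilon.$$

All assumptions hold, and FedAvg converges to $\frac{\sqrt\eta}{\mu D}\sum_{ij}\varphi(n_{ij})$. Gaussian noise has $\mathbb E\|n_{ij}\|\ge\sigma\sqrt{2M/\pi}$. As $\epsilon\to0$, the limiting expected excess loss is thus at least $\eta M\sigma^2/(\pi\mu)$. This exceeds the value $\eta M\sigma^2/(2\mu D)$ implied by (1) for every $D\ge2$. The proof in [1] linearizes the gradient in the noise, which discards this bias.

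### A. Device selection and the exact error floor

In (3), using device $i$ costs $a_i$ and ignoring it costs $G(r)$. Choosing the cheaper option for each device leads to

$$\Psi(r)=\sum_ip_i\min\{a_i,G(r)\},\qquad\Gamma=\max\{r\ge0:\Psi(r)\ge r\}.\tag{8}$$

Choose $R_0>\Gamma$ with $R_0^2\ge2\mu\Delta(w_0)$, and define

$$R_{k+1}=(1-m)R_k+m\Psi(R_k),\qquad\mathcal S_k=\{i:a_i\le G(R_k)\}.\tag{9}$$

**Algorithm 1.** In stage $k=0,1,\dots$:

1. Keep the model fixed until one packet has arrived from each device in $\mathcal S_k$.
2. Apply (2) with $\lambda=1/L$, weight 1 on $\mathcal S_k$, and weight 0 elsewhere.

Over error-free links, a stage is one round. The sets $\mathcal S_k$ shrink, so noisy devices contribute early and are retired later. Let

$$q_*=\sum_{i:\,a_i>G(\Gamma)}p_i,\qquad\phi=1-m\,(1-q_*\sqrt{c_2}).$$

**Theorem 2.** *Algorithm 1 has the following properties.*

*(i) After $k$ stages, the expected excess loss is at most $R_k^2/(2\mu)$. Moreover, $\phi<1$ and $0<R_k-\Gamma\le\phi^k(R_0-\Gamma)$.*

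*(ii) For every $K$, some instance attains $R_k^2/(2\mu)$ for all $k\le K$. With Gaussian noise, these values are attained in the limit $M\to\infty$ with the $a_i$ fixed.*

*(iii) If $\sum_t(1-e_{i,t})=\infty$ for every $i$, then $\limsup_T\mathbb E\Delta(w_T)\le\Gamma^2/(2\mu)$. If all $e_{i,t}\le e_{\max}$ and the integer $\tau\ge1$ satisfies $Ne_{\max}^\tau\le1/2$, then*

$$r_T\le\Gamma+(R_0-\Gamma)\Big(\frac{1+\phi^2}2\Big)^{\lfloor T/\tau\rfloor/2}.$$

*Proof.* See Appendix B.

The converse allows the algorithm to see all recorded samples, all constants and the noise law. It therefore covers every trajectory and communication protocol. The noise vectors are independent, and the worst case is the supremum over losses and clean datasets satisfying I–V.

**Theorem 3.** *Let $c_2\ge2$ or $c_1=0$, and let $\beta\in(0,1)$. Every randomized algorithm has worst-case expected excess loss at least $\chi\,\Gamma^2/(2\mu)$ in each of the following cases.*

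*(a) The noise coordinates are independent and uniform on $\{\pm\sigma_i\}$, the algorithm may know $f$, and $\chi=1$.*

*(b) The noise is Gaussian, and the algorithm accesses $f$ through at most $Q\ge1$ adaptively chosen inputs $(x,y)$. Each reveals the whole function $f(\cdot,x,y)$ and all its derivatives in $x$. Here*

$$\chi=(1-\beta)\Big(1-2\sqrt{\ln(Q/\beta)/M}\Big).$$

*(c) The noise is Gaussian, $M\ge2$, the algorithm may know $f$, and*

$$\chi=\frac{1-\beta}{2\mathrm e+4\mathrm e^2\ln(4D/\beta)/M}.$$

*For $1\le c_2<2$ and $c_1>0$, the same bounds hold with an extra factor $1-1/c_2$.*

*Proof.* See Appendix C.

Thus, for $c_2\ge2$, **$\Gamma^2/(2\mu)$ is exactly the minimax floor** over independent zero-mean noise with covariances $\sigma_i^2I$. These are the only properties of the noise law used in the proof in [1]. For Gaussian noise, the floor is asymptotically exact when $M\to\infty$ and $\ln Q=o(M)$. When $\ln D=o(M)$, even full knowledge of $f$ gains at most a factor $2\mathrm e+o(1)$.

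**Corollary 1.** *Suppose a share $q$ of the data has noise level $\sigma$ and the rest is noiseless. Then*

$$\Gamma^2=\begin{cases}q^2\min\Big\{\eta M\sigma^2,\ \dfrac{c_1}{1-c_2q^2}\Big\},&q<1/\sqrt{c_2},\\[2mm] q^2\eta M\sigma^2,&q\ge1/\sqrt{c_2}.\end{cases}\tag{10}$$

*Proof.* Here $\Psi(r)\ge r$ if and only if $r^2\le q^2\eta M\sigma^2$ and $(1-c_2q^2)r^2\le c_1q^2$. ∎

Below the threshold, the floor stays bounded as $\sigma\to\infty$, and it vanishes if $c_1=0$. Bound (1) can imitate selection by setting $e_{i,t}=1$ on the noisy devices. That requires $q<1/(4c_2)$ and gives a floor of order $q$ for small $q$, rather than $q^2$.

### B. Trajectory optimization without retransmissions

Suppose that links are independent, $e_{i,t}<1$, and the drone does not wait for lost packets. With $\mathcal S_t=\{i:a_i\le G(R_t)\}$, use the inverse-probability weights $\omega_{i,t}=C_{i,t}/(1-e_{i,t})$ on $\mathcal S_t$, as in [4], and zero elsewhere. Skip the round if $\psi_t(R_t)>R_t$. By (4) and (5), $r_t\le R_t$ for the sequence

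$$R_{t+1}=(1-m)R_t+m\min\Big\{R_t,\sqrt{\Psi(R_t)^2+V_t}\Big\},\qquad V_t=\sum_{i\in\mathcal S_t}p_i^2\,(a_i+G(R_t))^2\frac{e_{i,t}}{1-e_{i,t}}.$$

The drone position enters only through $V_t$, which is $O(1/N)$ for equal data shares and error rates bounded away from 1. The channel of [1] has $e_{i,t}=1-\exp(-\kappa_id_{i,t}^\alpha)$, where $d_{i,t}$ is the distance to the drone and $\kappa_i>0$. Hence $e_{i,t}/(1-e_{i,t})=\exp(\kappa_id_{i,t}^\alpha)-1$, which is convex in the position for $\alpha\ge1$. Choosing the next waypoint to minimize $V_t$ under a speed limit is therefore a convex problem, for stationary or moving devices.

## IV. Numerical Results and Analysis

The following numbers are evaluations of the formulas, not simulations. From the image recognition example of [1] we take $M=784$, $D=5000$, $\eta=0.8$ and $c_1=1$. We set $c_2=2$, since the value 0.5 used there is incompatible with V. A share $q$ of the data has $\sigma^2=10^{-1/2}$ (5 dB at unit peak), and the rest is noiseless. The table lists $2\mu$ times the floor over error-free links.

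| $q$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.8 |
|---|---|---|---|---|---|
| FedAvg with all devices, by (5) | 1.98 | 17.9 | 49.6 | 97.2 | 127 |
| Bound (1), noisy devices switched off | 2.00 | void | void | void | void |
| Algorithm 1, by (10) | 0.0102 | 0.110 | 0.500 | 24.5 | 127 |

For Gaussian noise, Theorem 3(b) with $Q=5000$ and $\beta=0.02$ covers every method that evaluates the loss only at the recorded samples. None can guarantee less than 73% of the last row. By Theorem 3(c) with $\beta=0.1$, no method at all can guarantee less than 15% of it.

## V. Conclusions

We have determined the exact minimax floor caused jointly by sensor noise and data heterogeneity, and attained it by retiring noisy devices during training. The rule requires the constants in I–V and the noise levels. Its learning curve is exact for the rule itself, and we do not claim that its speed is optimal among all algorithms. The exact floor is not determined here for $1\le c_2<2$ with $c_1>0$, or for Gaussian noise with a fully known loss.

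## Appendix

### A. Proof of Theorem 1

Let $g_t=\nabla F(w_t)$ and $\gamma=\|g_t\|_{\rm rms}$. By (2), $w_{t+1}=w_t-(g_t+\varepsilon)/L$, where

$$\varepsilon=\sum_ip_i\big[\omega_{i,t}(\nabla\tilde F_i-\nabla F_i)+(\omega_{i,t}-1)\nabla F_i\big](w_t).$$

By IV, $\|\nabla\tilde F_i(w)-\nabla F_i(w)\|\le\sqrt\eta\,D_i^{-1}\sum_j\|n_{ij}\|$ for all $w$ simultaneously. At $w_t$, this difference therefore has rms norm at most $a_i$, although $w_t$ depends on the noise. By V, $\|\nabla F_i(w_t)\|_{\rm rms}\le G(\gamma)$.

The weights are independent of these vectors. Conditioning on the weights and applying Minkowski's inequality gives

$$\epsilon:=\|\varepsilon\|_{\rm rms}\le\psi_t(\gamma)$$

for profile (3). For (4), first separate the terms $p_i(\omega_{i,t}-\bar\omega_{i,t})\nabla\tilde F_i(w_t)$, which are orthogonal in mean square to each other and to the remainder. By induction, all second moments are finite. For both profiles, $\psi_t(r)$ is nondecreasing and $\psi_t(r)/r$ is nonincreasing.

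The function $h=\frac L2\|\cdot\|^2-F$ is convex and $(L-\mu)$-smooth. Hence [11, Theorem 2.1.5]

$$h(w')-h(w)-\langle\nabla h(w),w'-w\rangle\ge\frac{\|\nabla h(w')-\nabla h(w)\|^2}{2(L-\mu)}.$$

This interpolation inequality also underlies the tight rates for purely relative gradient errors in [12]. At $(w,w')=(w_t,w_{t+1})$, the left side equals

$$F(w_t)-F(w_{t+1})-\frac{\|g_t\|^2-\|\varepsilon\|^2}{2L},$$

and $\nabla h(w')-\nabla h(w)=-(g_{t+1}+\varepsilon)$. Strong convexity gives $\|\nabla F\|^2\ge2\mu\Delta$, so $\gamma\ge r_t$ and $\|g_{t+1}+\varepsilon\|_{\rm rms}\ge(r_{t+1}-\epsilon)_+$. Multiplying by $2\mu$ and taking expectations,

$$r_{t+1}^2+\frac m{1-m}(r_{t+1}-\epsilon)_+^2-m\epsilon^2\le r_t^2-m\gamma^2.\tag{11}$$

Dropping the second term and using $\epsilon^2\le\theta\gamma^2+B$ and $\gamma\ge r_t$ proves (6).

For (5), put $\delta=\psi_t(R)/R\le1$ and $\rho=\max\{\gamma,R\}$. Then $\epsilon\le\psi_t(\rho)\le\delta\rho$. We also have $r_t^2-m\gamma^2\le R^2-m\rho^2$. This is immediate if $\gamma\ge R$, and otherwise follows from $r_t^2-m\gamma^2\le(1-m)r_t^2$. The left side of (11) is nonincreasing in $\epsilon$, so $H(r_{t+1},\rho)\le R^2$, where

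$$H(r,\rho)=r^2+\frac m{1-m}(r-\delta\rho)_+^2+m(1-\delta^2)\rho^2.$$

Let $r^\circ=(1-m+m\delta)R$, so that $r^\circ-\delta R=(1-m)(1-\delta)R$. Direct calculation gives

$$H(r^\circ,R)=R^2,\qquad\nabla H(r^\circ,R)=\big(2R,\ 2m(1-\delta)R\big).$$

Since $H$ is convex,

$$0\ge2R(r_{t+1}-r^\circ)+2m(1-\delta)R(\rho-R).$$

As $\rho\ge R$, we obtain $r_{t+1}\le r^\circ$, which is (5). ∎

### B. Proof of Theorem 2

(i) The function $\Psi$ is continuous, bounded and nondecreasing. Hence $\Psi(\Gamma)=\Gamma$, and $\Gamma\le\Psi(r)<r$ for $r>\Gamma$. Thus $R_k$ decreases strictly and stays above $\Gamma$. In stage $k$, profile (3) equals $\Psi(R_k)$ at $R_k$. The loss bound follows from (5) by induction.

If $q_*\sqrt{c_2}\ge1$, then $\Psi(r)\ge q_*G(r)\ge r$ for $r$ slightly above $\Gamma$, contradicting (8). So $\phi<1$. Since $G$ is $\sqrt{c_2}$-Lipschitz, $\Psi(r)-\Gamma\le q_*\sqrt{c_2}\,(r-\Gamma)$ for $r\ge\Gamma$. Substitution in (9) gives the rate.

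(ii) Let $q_k=\sum_{i\notin\mathcal S_k}p_i$. We have $q_kG(R_k)\le\Psi(R_k)<R_k\le G(R_k)$, so $q_k<1$. For $z$ near $R_k$, define

$$h_i^k(z)=G(z)\quad(i\notin\mathcal S_k),\qquad h_i^k(z)=\frac{z-q_kG(z)}{1-q_k}\quad(i\in\mathcal S_k).$$

Near $R_k$, these functions satisfy $\sum_ip_ih_i^k(z)=z$ and $|h_i^k(z)|\le G(z)$. The choice $h_i(z)=z$ satisfies the same conditions everywhere. Both conditions are preserved by pointwise convex combinations. Using disjoint bump functions around $R_0,\dots,R_K$, we obtain smooth $h_i$ that satisfy them on $\mathbb R$ and have $h_i(R_k)=h_i^k(R_k)$.

Take $x_{ij}=0$, $y_{ij}=i$, $w_0=R_0/\mu$, and

$$f(w,x,i)=\int_0^wh_i(\mu v)\,dv-\sqrt\eta\,w\|x\|.$$

Then $F=\mu w^2/2$, and I–V hold. With noise coordinates $\pm\sigma_i$, we have $\tilde F_i'(w)=h_i(\mu w)-a_i$. Stage $k$ therefore maps $\mu w=R_k$ to

$$R_k-m\Big(R_k-q_kG(R_k)-\sum_{i\in\mathcal S_k}p_ia_i\Big)=R_{k+1}.$$

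With Gaussian noise, $\sqrt\eta\,\|n_{ij}\|\to a_i$ in probability as $M\to\infty$. The iterates depend continuously on these quantities, so Fatou's lemma and (i) give the limit.

(iii) The number $k(T)$ of stages completed in $T$ rounds depends only on the receptions. The model after $k$ stages depends only on the noise. By independence and (i),

$$r_T\le\|R_{k(T)}\|_{\rm rms}\le\Gamma+(R_0-\Gamma)\,\|\phi^{k(T)}\|_{\rm rms}.$$

Under the first hypothesis, $k(T)\to\infty$ almost surely by the second Borel–Cantelli lemma, and bounded convergence applies.

Under the second, divide time into blocks of $\tau$ rounds. In each block, all devices are heard with probability at least $1/2$, independently across blocks. Every such block completes at least one stage. Hence $\mathbb E\phi^{2k(T)}\le((1+\phi^2)/2)^{\lfloor T/\tau\rfloor}$. ∎

### C. Proof of Theorem 3

Assume $\Gamma>0$ and that the claimed bound is positive. For $\zeta\in(0,1]$, set

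$$u_i=\zeta\min\{a_i,G(\Gamma)\},\qquad u=\sum_ip_iu_i=\zeta\Gamma.$$

We hide a gradient offset $\pm u_i$ in the noise of device $i$. The next lemma chooses the curvatures so that V holds with the given constants.

**Lemma 1.** *If $c_2\ge2$, or $c_1=0$, or $\zeta^2\le1-1/c_2$, there are $s_i\ge0$ with $\sum_ip_is_i=1$ and*

$$(s_iz-u_i)^2\le c_1+c_2(z-u)^2\qquad\text{for all }z\in\mathbb R\text{ and all }i.$$

*Proof.* Let $g=G(u)$. We claim that

$$\sum_ip_i\sqrt{g^2-u_i^2}\ge\sqrt{c_1/c_2}.$$

Indeed, $g^2-u_i^2\ge g^2-\zeta^2G(\Gamma)^2=(1-\zeta^2)c_1\ge0$, which settles the last two cases. If $c_2\ge2$, the sum is at least $g-u$, and $(u+\sqrt{c_1/c_2})^2\le2u^2+2c_1/c_2\le g^2$.

We can thus choose $v_i\ge0$ with $u_i^2+v_i^2\le g^2$ and $\sum_ip_iv_i=\sqrt{c_1/c_2}$. Put

$$s_i=\frac{c_2u\,u_i+\sqrt{c_1c_2}\,v_i}{g^2}.$$

Then $\sum_ip_is_i=1$. Writing $d=z-u$, we have

$$g^2(s_iz-u_i)=u_i(c_2ud-c_1)+v_i\sqrt{c_1c_2}\,(d+u).$$

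The lemma follows from the Cauchy–Schwarz inequality and the identity

$$(c_2ud-c_1)^2+c_1c_2(d+u)^2=g^2(c_1+c_2d^2).\qquad∎$$

In every construction below, $w$ is scalar and each clean sample at device $i$ has loss $\frac12\mu s_iw^2-b\,u_iw$, for a hidden uniform sign $b=\pm1$. Then $F''=\mu$, assumption V follows from Lemma 1 with $z=b\mu w$, and

$$\Delta(w)=\frac{(\mu w-bu)^2}{2\mu}.$$

In particular $2\mu\Delta(0)\le\Gamma^2$, so the initial bound $R_0$ used by Algorithm 1 reveals nothing. Devices with $\sigma_i=0$ have $u_i=0$, and we give them zero features and a loss independent of $x$.

**Two-prior reduction for (a) and (c).** We use the method of two composite hypotheses, as in [13]. Suppose $\mathcal A_+,\mathcal A_-\subset\mathbb R^M$ are at distance greater than $2\zeta\sqrt M$. Clip an affine function of the distance to $\mathcal A_+$ so that it is constant near both sets, and mollify it. This gives a smooth $1/(\zeta\sqrt M)$-Lipschitz function $\varphi$ equal to $b$ on $\mathcal A_b$. With labels $y_{ij}=i$, let

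$$f(w,x,i)=\tfrac12\mu s_iw^2-u_iw\,\varphi(x/\sigma_i).$$

Assumption IV holds because $u_i\le\zeta\sigma_i\sqrt{\eta M}$, and $f$ does not depend on $b$.

Draw the $x_{ij}/\sigma_i$ independently from a prior on $\mathcal A_b$, and let $P_b$ be the resulting density of the recorded data. For every $z$,

$$\tfrac12\big[P_+(z-u)^2+P_-(z+u)^2\big]\ge\frac{2P_+P_-}{P_++P_-}\,u^2.$$

Integrating and applying Cauchy–Schwarz, every algorithm has average excess loss at least

$$\frac{\zeta^2\Gamma^2}{2\mu}\Big(\int\sqrt{P_+P_-}\Big)^2.\tag{12}$$

The affinity $\int\sqrt{P_+P_-}$ is multiplicative over independent observations.

**Case (a).** Take $\mathcal A_+=4\mathbb Z^M$ and $\mathcal A_-=\mathcal A_++(2,\dots,2)$. Their distance is $2\sqrt M$, so any $\zeta<1$ is allowed. Let the coordinates be independent and uniform on $\{4,8,\dots,4n\}$, shifted by 2 when $b=-1$.

A recorded coordinate, divided by $\sigma_i$, is then uniform on $\{3,5,\dots,4n+1\}$ or on $\{5,7,\dots,4n+3\}$. The total affinity is at least $(1-\frac1{2n})^{DM}$. Let $n\to\infty$ and $\zeta\to1$ in (12).

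**Case (b).** Let $\zeta_0^2=1-2\sqrt{\ln(Q/\beta)/M}$, and choose $0<\zeta<\zeta'<\zeta_0$. Take a smooth $1/(\zeta\sqrt M)$-Lipschitz function $\varphi$ with $\varphi(0)=1$, supported in the ball of radius $\zeta'\sqrt M$. Use labels $y_{ij}=(i,j)$ and the losses

$$f_b(w,x,(i,j))=\tfrac12\mu s_iw^2-b\,u_iw\,\varphi\big((x-x_{ij})/\sigma_i\big),$$

which satisfy IV as before. Draw $x_{ij}\sim\mathcal N(0,n\sigma_i^2I)$ independently, with $n$ so large that $\zeta'^2(n+1)/n\le\zeta_0^2$. Given the recorded data, $x_{ij}$ is Gaussian with covariance $\frac n{n+1}\sigma_i^2I$.

Run the algorithm on the loss with $b=0$. Its queries then depend only on the recorded data and its own randomness. For standard normal $Z\in\mathbb R^M$ and any fixed $v$, Anderson's inequality [14] and the chi-square bound of [15, Lemma 1] give

$$\mathbb P\big(\|Z+v\|^2\le M-2\sqrt{Ms}\big)\le\mathbb P\big(\|Z\|^2\le M-2\sqrt{Ms}\big)\le\mathrm e^{-s}.$$

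With $s=\ln(Q/\beta)$, each query hits the support of the bump for its label with probability at most $\beta/Q$.

With probability at least $1-\beta$, no query hits. On this event, the runs with $b=1$ and $b=-1$ coincide with the run with $b=0$. Their common output has excess loss at least $u^2/(2\mu)$ on average over $b$. Let $\zeta\to\zeta_0$.

**Case (c).** We use Gaussian smoothing of a lattice, an idea familiar from [16]. Let

$$s=\ln(4D/\beta),\qquad\zeta^{-2}=2\mathrm e+4\mathrm e^2s/M,\qquad A=\big((M/2)!\big)^{2/M}>\frac M{2\mathrm e}.$$

The unit ball has volume $\Omega=(\pi/A)^{M/2}$. Put $h(\xi)=\min\{1,\mathrm e^{s-\|\xi\|^2}\}$, and let $U$ be a standard exponential variable. Integration over level sets and Minkowski's inequality give

$$\int h=\Omega\,\mathbb E(s+U)^{M/2}\le\Omega\,(s+A)^{M/2}=:V.$$

Siegel's theorem [17] states that, for $M\ge2$, the mean of $\sum_{\xi\in\mathcal L\setminus\{0\}}h(\xi)$ over lattices $\mathcal L$ of covolume $V$ is $V^{-1}\int h$. Some $\mathcal L$ therefore has sum at most 1. Its points come in pairs $\pm\xi$, so each term is below 1, and

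$$\sum_{\xi\in\mathcal L\setminus\{0\}}\mathrm e^{-\|\xi\|^2}\le\mathrm e^{-s}.\tag{13}$$

Let $\Lambda$ be $2\pi$ times the dual lattice of $\mathcal L$. Its covolume is $v=(2\pi)^M/V$. By comparing volumes, some point $z_0$ has distance from $\Lambda$ at least

$$(v/\Omega)^{1/M}=\frac{2A}{\sqrt{s+A}}>2\zeta\sqrt M.$$

Take $\mathcal A_+=\Lambda$ and $\mathcal A_-=\Lambda+z_0$.

Let $P$ be the sum of the standard normal densities centered at the points of $\Lambda$, and let $\mathcal C$ be a fundamental cell. The periodic function $vP$ has Fourier coefficients $\mathrm e^{-\|\xi\|^2/2}$ for $\xi\in\mathcal L$. By Parseval's identity and (13),

$$\int_{\mathcal C}\big(\sqrt P-v^{-1/2}\big)^2\le\frac1v\int_{\mathcal C}(vP-1)^2\le\mathrm e^{-s}.$$

The same holds for $P(\cdot-z_0)$. The triangle inequality then gives $\int_{\mathcal C}\sqrt{P(x)P(x-z_0)}\,dx\ge1-2\mathrm e^{-s}$.

It remains to pass to proper priors. Let $\Lambda_n$ consist of the lattice points whose coordinates in a fixed basis lie in $[-n,n]$. Use the uniform priors on $\Lambda_n$ and $\Lambda_n+z_0$, and let $P^{(l)}$ be the part of $P$ with centers in $\Lambda_l$. Integrating only over $\mathcal C+\Lambda_{n-l}$ shows that the affinity of one sample is at least

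$$\frac{|\Lambda_{n-l}|}{|\Lambda_n|}\int_{\mathcal C}\sqrt{P^{(l)}(x)\,P^{(l)}(x-z_0)}\,dx.$$

Let $n\to\infty$ and then $l\to\infty$. By monotone convergence, the squared total affinity has lower limit at least $(1-2\mathrm e^{-s})^{2D}\ge1-\beta$. Now (12) proves (c).

Finally, for $1<c_2<2$ and $c_1>0$, multiply all $u_i$ by $\sqrt{1-1/c_2}$ and keep the same $\varphi$ and priors. The third case of Lemma 1 applies, and each bound is multiplied by $1-1/c_2$. ∎
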